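# A Series Test for Non-Parametric Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Summary

For independent identically distributed observations, consider all estimates of the density whose likelihood is at least a fixed fraction of that of the true density. Crawford and Saunders proved them consistent under compactness, continuity and integrability conditions. We assume only measurability and a countable base of neighborhoods at the true density. The estimates are then all strongly consistent **if and only if** $\sum p_n/n<\infty$ for each neighborhood in the base, where $p_n$ is the probability that one of them lies outside it at sample size $n$. A series of the same kind gives the exact almost sure upper limit of their largest error, for any measurable loss and any regularly varying norming.

As an application, we treat Hartigan's normal mixture model with standard normal data. There the upper limit of the log likelihood ratio divided by $\log\log n$ is $3/2$, three times its known limit in probability.

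## 1. Likelihood Sets

Let $\mathcal E$ be a class of finite nonnegative measurable functions, of integral at most one, on a σ-finite measure space $(\Omega,\mathcal B,\mu)$. Since defective densities are allowed, $\mathcal E$ may be a compactified model. The observations $X_1,X_2,\dots$ are independent with probability distribution $F$ and density $f\in\mathcal E$. For a function $u:\Omega\to[-\infty,\infty)$ and for $g\in\mathcal E$ write

$$S_n(u)=\sum_{i=1}^n u(X_i),\qquad \ell_g=\log (g/f).$$

The $F$-null set on which $f=0$ is ignored, and $Eu$ means $\int u\,dF$.

Fix a nonincreasing sequence $\delta_n\ge0$. The *likelihood set* at sample size $n$ is

$$M_n=\{g\in\mathcal E:\ S_n(\ell_g)\ge -n\delta_n\}.$$

It contains $f$ and every maximizer of the likelihood. If $\delta_n=n^{-1}\log(1/c)$ with $0<c\le1$, it consists of the $g$ with $\prod g(X_i)\ge c\prod f(X_i)$. These are the estimates in Theorem 2 of Crawford and Saunders [4], as in Wald [24]. For example, in the normal location family with true mean $0$ and $c=1$, the set $M_n$ consists of the means between $0$ and $2\bar X_n$.

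Throughout, events of the form "$S_n(u)\ge t$ for some $u\in\mathcal G$" are assumed measurable, after completion, for the classes $\mathcal G$ that occur. This is automatic for countable classes. It is also automatic when $\Omega$ is standard Borel and $\mathcal G$ has a jointly Borel parametrization by an analytic set.

## 2. Consistency and Rates of Maximum Likelihood Estimates

Suppose that $\mathcal E$ has a topology in which $f$ has a countable base of neighborhoods $U_1,U_2,\dots$. No separation axiom is needed, so the topology may be pulled back from a quotient space as in [4]. We call the method *consistent at $f$* if, with probability one, every sequence $f_n\in M_n$ converges to $f$.

Wald's argument, which [4] follows, covers a compact model by finitely many sets on which the log likelihood ratios have an integrable upper bound. Kiefer and Wolfowitz [13] weakened the requirement by grouping observations, and Huber [12] by dividing by a function of the parameter. Reverbel and Segers [19] give a recent version with groups. Perlman [16] unified such conditions and proved a converse for dominated families. Other necessary and sufficient criteria are due to Vapnik and Chervonenkis [23], for bounded log likelihoods and a stricter notion of consistency, and to Cavazos-Cadena and González-Farías [3], under topological and continuity assumptions. Wang [25], Pfanzagl [17] and van de Geer [21] give sufficient conditions for the smaller family of estimates that attain, or nearly attain, the maximum.

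We replace all three conditions of [4] by one, which involves only one sample size at a time.

**Condition 1.** For every $j$,
$$\sum_{n=1}^\infty \frac1n\,P(M_n\not\subset U_j)<\infty .$$

The Borel–Cantelli lemma would require this series without the factor $1/n$. With that factor, error probabilities of order $(\log n)^{-2}$ are small enough, and the condition is also necessary. Section 6 shows that it can hold when the grouped and weighted forms of Wald's condition all fail.

For a single random walk the test is Spitzer's [20]. Related series for sums and their norms appear in Baum and Katz [1] and Einmahl and Li [6]. Fixed-sample bounds for suprema have been made uniform in time by Etemadi's inequality, which changes the threshold by a constant factor [8], and by reversed submartingales, which require integrability [15]. Theorem 1 below keeps the threshold, requires no moments, and includes a lower bound.

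We begin with a form of the cyclic rearrangement argument of Sparre Andersen and Spitzer (cf. [20]).

**Lemma 1.** *Let $y_1,\dots,y_n$ be real numbers with nonnegative sum, and let $1\le w\le n$. For each of the $n$ cyclic shifts of the sequence, count the $k\in\{n-w+1,\dots,n\}$ for which the first $k$ terms have nonnegative sum. The counts total at least $w(w+1)/2$.*

**Proof.** Subtracting the mean from each $y_i$ does not increase any partial sum, so we may assume the total is zero. Continue the sequence periodically. Its partial sums $s_i$ then have period $n$, and the shift starting at $y_{i+1}$ has partial sums $s_{i+k}-s_i$, $1\le k\le n$.

Order $s_1,\dots,s_n$ decreasingly, breaking ties arbitrarily. If $s_i$ has rank $r$, at least $r$ of these differences are nonnegative. At least $(r-n+w)^+$ of the nonnegative ones have $k>n-w$. Sum over $r=1,\dots,n$. ∎

**Theorem 1.** *Let $\mathcal G_1,\mathcal G_2,\dots$ be classes of measurable functions from $\Omega$ to $[-\infty,\infty)$, and let $\lambda>1$. Put*
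$$A_n=\{S_n(u)\ge0\text{ for some }u\in\mathcal G_n\},\qquad 
A_n^\lambda=\Big\{S_n(u)\ge0\text{ for some }u\in\bigcup_{n\le j\le\lambda n}\mathcal G_j\Big\},$$
*and $s_m=\sum_{n\ge m}P(A_n)/n$. Then for every $m\ge1$,*
$$\frac{s_m}{s_m+4}\ \le\ P\Big(\bigcup_{n\ge m}A_n\Big)\ \le\ \frac{2\lambda^2}{(\lambda-1)^2}\sum_{n\ge m/\lambda}\frac{P(A_n^\lambda)}n, \tag{2.1}$$
*where the left side is read as $1$ if $s_m=\infty$.*

**Proof.** The event $A_n$ is symmetric in $X_1,\dots,X_n$. The lower bound holds for all such events, by Theorem 4.1.

For the upper bound, fix $m'\ge m$. For $m\le n\le m'$ let
$$B_n=A_n\setminus\bigcup_{n<j\le m'}A_j,\qquad T_n=\sum_{n/\lambda\le k\le n}\frac{1_{A_k^\lambda}}k .$$
The $B_n$ are disjoint, and $B_n$ is invariant under permutations of the first $n$ observations.

At a sample point of $B_n$, choose $u\in\mathcal G_n$ with $S_n(u)\ge0$. The numbers $y_i=u(X_i)$, $i\le n$, are finite. Let $w$ be the number of integers in $[n/\lambda,n]$, so that $w>(1-1/\lambda)n$. If $k$ is such an integer and a cyclic shift makes the $k$-th partial sum nonnegative, then the shifted sample belongs to $A_k^\lambda$. By Lemma 1 and $1/k\ge1/n$, the average of $T_n$ over the $n$ shifts is at least
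$$\frac{w(w+1)}{2n^2}\ge\frac{(\lambda-1)^2}{2\lambda^2}.$$
This is a pointwise statement, so $u$ need not be chosen measurably. The shifts preserve both $P$ and $B_n$. Hence
$$\frac{(\lambda-1)^2}{2\lambda^2}P(B_n)\le E[1_{B_n}T_n]\le E\Big[1_{B_n}\sum_{k\ge m/\lambda}\frac{1_{A_k^\lambda}}k\Big].$$
Sum over $n$ and let $m'\to\infty$. ∎

**Corollary to Theorem 1.** *For $D\subset\mathcal E$, let $p_n=P(M_n\cap D\ne\emptyset)$ and $s_m=\sum_{n\ge m}p_n/n$. Then*
$$\frac{s_m}{s_m+4}\le P(M_n\cap D\neq\emptyset\text{ for some }n\ge m)\le 8\,s_{\lceil m/2\rceil}. \tag{2.2}$$
*In particular, $M_n$ meets $D$ infinitely often with probability zero or one according as $\sum p_n/n$ converges or diverges.*

**Proof.** Take $\mathcal G_n=\{\ell_g+\delta_n:g\in D\}$ and $\lambda=2$. Since $\delta_n$ is nonincreasing, $A_n^\lambda=A_n$. For the last assertion let $m\to\infty$. ∎

**Theorem 2. (Necessary and Sufficient Condition for Consistency)** *The method is consistent at $f$ if and only if Condition 1 holds. If Condition 1 fails, then with probability one some sequence $f_n\in M_n$ does not converge to $f$.*

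**Proof.** Apply the corollary to $D=\mathcal E\setminus U_j$. Under Condition 1, outside a countable union of null sets, each $U_j$ contains $M_n$ for all large $n$. If the series diverges for some $j$, then almost surely $M_n$ has a point outside $U_j$ for infinitely many $n$. Choose such a point whenever possible, and choose $f$ otherwise. ∎

Inequality (2.2) also describes the last time $N$ at which $M_n$ meets $D$, a quantity of the kind studied by Hjort and Fenstad [10]. Multiplying by $m^{a-1}$ and summing shows, for every $a>0$, that
$$EN^a<\infty\quad\text{if and only if}\quad\sum_n n^{a-1}p_n<\infty .$$

Theorem 1 applies equally when the estimate is restricted to increasing subclasses $\mathcal E_n$ containing $f$. Convergence of the series formed with $\mathcal E_n$ is then necessary for consistency. Convergence of the series formed with $\mathcal E_{\lfloor\lambda n\rfloor}$, for some $\lambda>1$, is sufficient.

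Letting $\lambda$ approach one gives exact constants. For a loss $d:\mathcal E\to[0,\infty]$, define the largest error and the log likelihood ratio by
$$\rho_n=\sup_{g\in M_n}d(g),\qquad Z_n=\sup_{g\in\mathcal E}S_n(\ell_g).$$

**Theorem 3. (Exact Rate)** *Let $R_n$ be either $\rho_n$ or $Z_n/n$, and let $\varepsilon_n$ be a positive regularly varying sequence. With probability one,*
$$\limsup_{n\to\infty}\frac{R_n}{\varepsilon_n}=\inf\Big\{t>0:\ \sum_n\frac1nP(R_n>t\varepsilon_n)<\infty\Big\},$$
*where $\inf\emptyset=\infty$.*

**Proof.** Denote the right side by $t_*$. The event $\{R_n>t\varepsilon_n\}$ is the event $A_n$ of Theorem 1 for, respectively,
$$\mathcal G_n=\{\ell_g+\delta_n:d(g)>t\varepsilon_n\}\quad\text{or}\quad\mathcal G_n=\{\ell_g-a:\ g\in\mathcal E,\ a>t\varepsilon_n\}.$$
If $0<t<t_*$, the lower bound in (2.1) shows that $A_n$ occurs infinitely often almost surely.

Now let $t>t'>t_*$. By the uniform convergence theorem for regular variation, there is a $\lambda>1$ such that $t\varepsilon_j\ge t'\varepsilon_n$ whenever $n$ is large and $n\le j\le\lambda n$. For such $n$ we have $A_n^\lambda\subset\{R_n>t'\varepsilon_n\}$. The upper bound in (2.1) therefore tends to zero as $m\to\infty$. Thus $A_n$ almost surely occurs only finitely often. Let $t$ range over the positive rationals. ∎

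These theorems concern the whole likelihood set, as does the theorem of [4]. Their upper bounds apply to every maximizer. For one particular estimate that is symmetric in the observations, Theorem 4.1 shows that convergence of its own series is necessary for strong consistency, and gives an exact criterion in terms of dyadic blocks. Example 6.4 shows that the blocks cannot in general be avoided there.

## 3. Application to Estimation of a Normal Mixture

Let $f$ be the standard normal density, and let $\mathcal E$ consist of the densities
$$g_{p,\theta}(x)=(1-p)f(x)+pf(x-\theta),\qquad 0\le p\le1,\quad\theta\in\mathbb R.$$
Hartigan [9] discovered that $Z_n$ diverges in this model. The limit law of Liu and Shao [14] gives $Z_n/\log\log n\to1/2$ in probability. Gassiat and van Handel [8] obtained almost sure results for mixtures whose locations are bounded or confined to slowly growing sets. Here the location is unrestricted.

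Take $n\delta_n=\log(1/c)$ with $0<c\le1$, and use the loss $d(g)=H^2(g)=\int(\sqrt g-\sqrt f)^2dx$.

**Theorem 4.** *In this model, with probability one,*
$$\limsup_{n\to\infty}\frac{Z_n}{\log\log n}=\frac32,\qquad\limsup_{n\to\infty}\frac{n\rho_n}{\log\log n}=3 .$$

**Proof.** By Theorem 3 it suffices to estimate probabilities at one large sample size $n$. Write $L=\log\log n$.

*Convergence of the series.* Put $b=2\sqrt{\log n}$. Except with probability $2/n$, all $|X_i|\le b$. On this event, $|\theta|\ge4b$ implies $g_{p,\theta}(X_i)/f(X_i)\le1-p/2$ for all $i\le n$. Since $H^2(g_{p,\theta})\le2p$, these densities satisfy
$$S_n(\ell_g)\le-nH^2(g)/4 .$$
They therefore have nonpositive log likelihood ratio, and $nH^2(g)\le4\log(1/c)$ if they belong to $M_n$. They contribute to neither of the events estimated below.

Put $\varepsilon^2=8L/n$. The densities with $|\theta|<4b$ and $H\le\varepsilon$ fall into $O(e^{L/2})$ classes of the kind described in Lemma 5.2. Lemma 5.1 applies to each, with the same constants.

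The function $p\mapsto S_n(\ell_{g_{p,\theta}})$ is concave and vanishes at zero. Decreasing $p$ therefore preserves membership of $M_n$. By continuity, if $n\rho_n>tL$ then some $g\in M_n$ has $nH^2(g)=tL$. For $0<t\le8$ and any $\zeta>0$, (5.1) now gives
$$P(n\rho_n>tL)\le C(\log n)^{1/2-t/2+8\zeta}+2/n.$$
A density with positive log likelihood ratio belongs to $M_n$. Hence (5.2) gives
$$P(Z_n>tL)\le P(n\rho_n>8L)+C(\log n)^{1/2-t+8\zeta}+2/n .$$
Since $\zeta$ is arbitrary, the series of Theorem 3 converges for $t>3$ in the first case and for $t>3/2$ in the second.

*Divergence of the series.* Fix $t\in(1,3/2)$, $s\in(1,2)$ and $\zeta>0$ with $(1+\zeta)t<3/2$. Put
$$y=tL,\qquad h=\sqrt{2y/n},\qquad J=\Big\lfloor\frac{\sqrt{\log n}}{10L}\Big\rfloor,$$
and for $1\le i\le J$ put
$$\theta_i=iL,\qquad e_i(x)=\frac{e^{\theta_ix-\theta_i^2/2}-1}{(e^{\theta_i^2}-1)^{1/2}}.$$
For large $n$ we have $e_i\ge-1$. The normal moment generating function gives
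$$Ee_i=0,\qquad Ee_i^2=1,\qquad Ee_i^4\le Ce^{4\theta_i^2}\le Cn^{1/25},\qquad 0\le Ee_ie_j\le2e^{-L^2/2}\quad(i\ne j).$$
The densities $f(1+ahe_i)$, $0\le a\le2$, belong to $\mathcal E$ for large $n$.

Let $P_i$ be the law of a sample of size $n$ from $f(1+he_i)$, and let $W_i$ be its likelihood ratio with respect to $P$. For fixed $a\in(0,2]$, Taylor's formula shows that $S_n(\log(1+ahe_i))$ has $P_i$-mean
$$nh^2(a-a^2/2)+O(nh^3n^{1/25})=(2a-a^2)y+o(1).$$
Its $P_i$-variance is at most $Cnh^2E[(1+he_i)e_i^2]=O(y)$. Both estimates are uniform in $i$.

Apply Chebyshev's inequality with $a=1$ and with $a=s$. With $P_i$-probability tending to one, uniformly in $i$,
$$e^{(1-\zeta)y}\le W_i\le e^{(1+\zeta)y}\quad\text{and}\quad f(1+she_i)\in M_n. \tag{3.1}$$
For $j\ne i$, the $P_i$-mean of $W_j$ is $(1+h^2Ee_ie_j)^n\le2$ for large $n$. Also $J=o(e^y)$. By Markov's inequality, $\sum_{j\ne i}W_j\le e^y$ with $P_i$-probability tending uniformly to one.

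Let $B$ be the event that (3.1) holds for some $i$. The mixture $Q=J^{-1}\sum P_i$ has likelihood ratio $\bar W=J^{-1}\sum W_i$, and we have shown that
$$Q\big(B\cap\{\bar W\le2e^{(1+\zeta)y}/J\}\big)\to1 .$$
It follows that
$$P(B)\ge\big(\tfrac12-o(1)\big)Je^{-(1+\zeta)y}=(\log n)^{1/2-(1+\zeta)t-o(1)} .$$
These probabilities, divided by $n$, have infinite sum. On $B$ we have $Z_n\ge(1-\zeta)tL$. For the index $i$ in (3.1) we also have
$$n\rho_n\ge nE\big(\sqrt{1+she_i}-1\big)^2=\tfrac12s^2tL+o(1).$$
Letting $t\uparrow3/2$, $s\uparrow2$ and $\zeta\downarrow0$ shows that the two series diverge at every level below $3/2$ and $3$ respectively. ∎

Thus a rule that declares a second component when $Z_n>t\log\log n$ almost surely makes finitely many false declarations if $t>3/2$, and infinitely many if $t<3/2$.

## 4. Appendix, Symmetric Events

**Theorem 4.1.** *For each $n$, let $A_n$ be an event depending symmetrically on $X_1,\dots,X_n$.*

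*(a) With $s_m=\sum_{n\ge m}P(A_n)/n$, we have $P(\bigcup_{n\ge m}A_n)\ge s_m/(s_m+4)$.*

*(b) The probability that $A_n$ occurs infinitely often is zero or one according as $\sum_jP(\bigcup_{2^j\le n<2^{j+1}}A_n)$ converges or diverges.*

Part (b) is modeled on Prokhorov's criterion for sums [18]. The correlation inequality (4.1) is known; see Hoeffding [11] and Dembo, Kagan and Shepp [5].

**Proof.** Let $k\le n$. Let $\chi$ be a bounded function of $X_1,\dots,X_k$, and let $\xi$ be a bounded function of the whole sequence that is invariant under permutations of its first $n$ terms. We first verify that
$$|\operatorname{Cov}(\chi,\xi)|\le\sqrt{k/n}\,\sqrt{\operatorname{Var}\chi\,\operatorname{Var}\xi}. \tag{4.1}$$
Conditioning on $X_1,\dots,X_n$ reduces us to a symmetric function $\xi$ of these variables. Let $\sigma_r^2$ be the variance of each term of order $r$ in its Hoeffding decomposition. Then
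$$\operatorname{Var}E(\xi\mid X_1,\dots,X_k)=\sum_{r\ge1}\binom kr\sigma_r^2\le\frac kn\sum_{r\ge1}\binom nr\sigma_r^2=\frac kn\operatorname{Var}\xi .$$
The Cauchy–Schwarz inequality gives (4.1).

For (a), put $W=\sum_{n=m}^{m'}1_{A_n}/n$ and $a_n=\sqrt{P(A_n)/n}$. Use (4.1) and the inequality $2a_ka_n\le a_k^2\sqrt{k/n}+a_n^2\sqrt{n/k}$ to obtain
$$\operatorname{Var}W\le\sum_{k,n=m}^{m'}\frac{a_ka_n}{\max(k,n)}\le\sum_{n=m}^{m'}a_n^2\sum_{k\ge1}\frac{\sqrt{n/k}}{\max(k,n)}\le4EW .$$
In the last step, the inner summand decreases in $k$ and its integral over $(0,\infty)$ is $4$. When $EW>0$, it follows that
$$P(W>0)\ge\frac{(EW)^2}{EW^2}\ge\frac{EW}{EW+4}.$$
Let $m'\to\infty$.

For (b), let $B_j$ be the $j$-th block event and $q_j=P(B_j)$. The convergent case is the Borel–Cantelli lemma. For $i<j$, (4.1) gives
$$|\operatorname{Cov}(1_{B_i},1_{B_j})|\le2^{(i+1-j)/2}(q_i+q_j)/2 .$$
Thus every finite sum of the $1_{B_j}$ has variance at most an absolute constant times its mean. If $\sum q_j=\infty$, the second moment argument just used gives $P(\bigcup_{j\ge m}B_j)=1$ for every $m$. ∎

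## 5. Appendix, Bounds at a Fixed Sample Size

Here $f>0$, all densities have mass one, and $\psi_g=\sqrt{g/f}-1$. Thus
$$E\psi_g=-H^2(g)/2,\qquad E\psi_g^2=H^2(g).$$
A *bracket of size $s$* is the set of functions lying between two functions whose $L^2(F)$ distance is at most $s$.

We use two published inequalities. Let a class have envelope of $L^2(F)$ norm at most $\sigma$, and let $N(s)$ brackets of size $s$ cover it. Let $V_k$ be the measurable cover of $\sup_u|S_k(u-Eu)|$ over the class. By [22, Theorem 2.14.2],
$$EV_k\le C\sqrt k\int_0^\sigma\sqrt{1+\log N(s)}\,ds .$$
If the functions are also bounded in absolute value by $\beta$, Talagrand's inequality [22, Proposition A.1.6] gives
$$Ee^{V_k/\kappa}\le2\quad\text{for every }\kappa\ge C(EV_k+\beta).$$
In both statements $C$ is an absolute constant.

The next lemma follows the bracketing method of van de Geer [21] and Wong and Shen [26], arranged so as to preserve the constants in the exponents.

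**Lemma 5.1.** *Let $\mathcal C$ be a class of densities with $H\le\varepsilon\le1$. Suppose that for every $\eta\in(0,1]$ the functions $\psi_g$, $g\in\mathcal C$, are covered by at most $(K/\eta)^3$ brackets of size $\eta\varepsilon$. Put $x=n\varepsilon^2$. For $\zeta>0$ and $0<c\le1$ there is a constant $C=C(K,\zeta,c)$ such that, for all $n$ and $0\le y\le x$,*
$$P\big(nH^2(g)\ge y\text{ and }S_n(\ell_g)\ge\log c\text{ for some }g\in\mathcal C\big)\le Ce^{-y/2+\zeta x}, \tag{5.1}$$
$$P\big(S_n(\ell_g)\ge y\text{ for some }g\in\mathcal C\big)\le Ce^{-y+\zeta x}. \tag{5.2}$$

**Proof.** Let $0<\beta<1/2$, $\gamma=1-\beta$ and $\eta=\beta^2$. Divide $\mathcal C$ into at most $(K/\eta)^3\lceil1/\eta\rceil$ cells, so that in each cell the $\psi_g$ lie in one bracket of size $\eta\varepsilon$ and $H^2$ varies by at most $\eta\varepsilon^2$. It suffices to bound the outer probabilities for one cell.

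Choose a member $g_0$ of the cell and write $\psi_0=\psi_{g_0}$. Let $\Psi$ be the width of the bracket and $\xi=\Psi1_{\{\Psi>\eta\}}$. Then $E\xi\le\eta\varepsilon^2$ and $E\xi^2\le\eta^2\varepsilon^2$.

On $[-1,\infty)$ the function $\phi(z)=\log(1+\gamma z)$ satisfies
$$\phi(z)\ge\gamma\log(1+z),\qquad0<\phi'(z)\le1/\beta,\qquad|\phi'(z)-\gamma|\le|z|/\beta .$$
Put $w=\phi(\psi_0+\xi)$ and $\Delta_g=(\phi(\psi_g)-\phi(\psi_0))1_{\{\Psi\le\eta\}}$. For $g$ in the cell,
$$\tfrac\gamma2\ell_g\le\phi(\psi_g)\le w+\Delta_g. \tag{5.3}$$
Since $E(1+\gamma\psi_0)^2\le1$, direct expansion gives
$$Ee^w\le1-\tfrac\gamma2H^2(g_0)+\eta\varepsilon^2,\qquad Ee^{2w}\le1+5\eta\varepsilon^2. \tag{5.4}$$
Also
$$E\Delta_g\le|E(\psi_g-\psi_0)|+E\xi+\beta^{-1}E[\Psi(|\psi_g|+|\psi_0|)]\le3\beta\varepsilon^2. \tag{5.5}$$

The $\Delta_g$ are bounded by $\beta$ and have an envelope of norm at most $\beta\varepsilon$. For $s\le\beta\varepsilon$ they are covered by at most $(K\varepsilon/(\beta s))^3$ brackets of size $s$. For this class and $k\le\lceil\varepsilon^{-2}\rceil$, therefore,
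$$EV_k\le C\beta\int_0^1\sqrt{1+3\log(K/(\beta^2t))}\,dt .$$
Hence $Ee^{V_k/\kappa}\le2$ for a number $\kappa=\kappa(K,\beta)$ that tends to zero with $\beta$.

Split the sample into at most $x+1$ blocks of length at most $\lceil\varepsilon^{-2}\rceil$. Subadditivity of the supremum and independence of the blocks yield
$$P(V_n>2\kappa x)\le2^{x+1}e^{-2x}\le2e^{-x}.$$
Put $\tau=3\beta+2\kappa$. Off this exceptional event, (5.3) and (5.5) give
$$S_n(w)\ge\tfrac\gamma2S_n(\ell_g)-\tau x\quad\text{for every $g$ in the cell}.$$

A cell can contribute to (5.1) only if $nH^2(g_0)\ge y-\eta x$. By Markov's inequality and (5.4), its contributions to (5.1) and (5.2) are thus at most
$$2e^{-x}+c^{-1}e^{-y/2+(\tau+\beta+2\eta)x}\quad\text{and}\quad2e^{-x}+e^{-y+(2\tau+\beta+5\eta)x},$$
respectively. Choose $\beta$ so that $2\tau+\beta+5\eta\le\zeta$, and recall that $y\le x$. ∎

**Lemma 5.2.** *In the model of Section 3, let $0<\varepsilon\le1/6$. Let $I$ be $[-1,1]$, $[j,j+1]$ or $[-j-1,-j]$, where $j\ge1$ is an integer. Then the class $\{g_{p,\theta}:\theta\in I,\ H\le\varepsilon\}$ satisfies the hypothesis of Lemma 5.1 with an absolute constant $K$.*

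**Proof.** By [22, Theorem 2.7.11], it suffices to parametrize the $\psi_g$ by points of a fixed bounded subset of $\mathbb R^3$, with a pointwise Lipschitz coefficient of $L^2(F)$ norm at most $C\varepsilon$. Throughout, $C$ denotes absolute constants.

The total variation distance is at most $H$. Comparing the probabilities of $(0,\infty)$ therefore gives
$$p\min(|\theta|,1)\le3\varepsilon. \tag{5.6}$$

First let $I=[-1,1]$. Write $g/f=1+p\theta\,k_\theta(x)$, where
$$k_\theta(x)=\int_0^1(x-t\theta)e^{t\theta x-t^2\theta^2/2}dt .$$
We have $|k_\theta|+|\partial_\theta k_\theta|\le Ce^{2|x|}$ and $g/f\ge e^{-|x|-1/2}$. Hence $\psi_g$ is Lipschitz in the bounded parameter $(p\theta/\varepsilon,\theta)$, with coefficient $C\varepsilon e^{3|x|}$.

By symmetry it remains to treat $I=[j,j+1]$, where (5.6) gives $p\le3\varepsilon\le1/2$. Put $\Gamma(z)=\min(z^2,|z|)$. Then
$$\Gamma(a+b)\le4\Gamma(a)+4\Gamma(b),\qquad\Gamma(ab)\ge\Gamma(a)\Gamma(b),\qquad\Gamma(z)\le6(\sqrt{1+z}-1)^2\quad(z\ge-1).$$
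With $r(x)=pe^{\theta x-\theta^2/2}$ we have $g/f-1=r-p$, so that $E\Gamma(r)\le60\varepsilon^2$.

Choose $\alpha$ so that $r_0(x)=e^{\alpha+jx}$ satisfies $E\Gamma(r_0)=\varepsilon^2$. Let $\nu$ be the probability measure with density $\varepsilon^{-2}\Gamma(r_0)f$, and let $x_0$ be its mean. The function $\Gamma(r_0)$ is log-concave. By the Brascamp–Lieb inequality [2], a probability density that is a log-concave multiple of $f$ has variance at most one. This applies to $\nu$ and to all its exponential tilts. Consequently
$$\nu(|x-x_0|\le2)\ge\tfrac34,\qquad\int e^{t(x-x_0)}d\nu\le e^{t^2/2}\quad(t\in\mathbb R). \tag{5.7}$$

Write $r=a^2r_0e^{b(x-x_0)}$, with $a\ge0$ and $b=\theta-j\in[0,1]$. By (5.7),
$$60\varepsilon^2\ge E\Gamma(r)\ge\tfrac34\varepsilon^2\Gamma(a^2e^{-2}),$$
so $a\le C$. Now
$$\psi_g=\sqrt{1-p+v^2}-1,\qquad v=a\sqrt{r_0}\,e^{b(x-x_0)/2}.$$
Regard $(p/\varepsilon,a,b)$ as a free parameter in $[0,3]\times[0,C]\times[0,1]$. The derivative in $p/\varepsilon$ is at most $\varepsilon$ in absolute value. The derivative in $v$ is at most $\min(1,\sqrt2v)$. It follows that the derivatives in $a$ and $b$ are bounded in absolute value by
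$$C\sqrt{\Gamma(r_0)}\,e^{2|x-x_0|}.$$
By (5.7), this function has $L^2(F)$ norm at most $C\varepsilon$. ∎

## 6. Appendix, On Condition 1

Being necessary, Condition 1 follows from every set of hypotheses that gives consistency in the sense of Section 2. The examples below show that it goes beyond the classical hypotheses, and mark the limits of the test. In all of them $\delta_n=0$.

For the first two, let $f=1$ on $[0,1]$ and let $j_0$ be large. For $j\ge j_0$ choose disjoint intervals $B_j\subset[1/2,1]$ of lengths
$$b_j=\frac1{j(\log j)^2\log\log j}.$$
Given $a_j\in[0,1/2)$, let $g_j$ equal $0$ on $[0,a_j)$ and $1/2$ elsewhere outside $B_j$. On $B_j$ give it the constant value that makes its mass one; this value is at least $1/(2b_j)$. Let $\mathcal E=\{f\}\cup\{g_j\}$ with the $L^1$ topology, in which $f$ is isolated.

**Example 6.1. Consistency without domination.** Take $a_j=(\log j)^{-1/2}$. The sample visits $B_j$ before $[0,a_j)$ with probability at most $b_j/a_j$, which is summable. Almost surely, therefore, all but finitely many $g_j$ have likelihood at most $2^{-n}$ for every $n$. The remaining ones eventually have likelihood zero. The method is consistent, and Condition 1 holds.

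The classical arguments cover the alternatives by finitely many sets $D$, each satisfying
$$E\sup_{g\in D}\frac{S_k(\ell_g)}{v(g)}<0$$
for some group size $k$ and weights $v$ bounded away from zero. No such cover exists here. Indeed, $\sum b_j\log(1/b_j)$ must diverge over one of the sets. If $v$ is bounded on that set, consider the disjoint events
$$\{X_1\in B_j,\ X_2,\dots,X_k\ge1/2\}.$$
On the $j$-th of them $S_k(\ell_{g_j})\ge\log(1/b_j)-k\log2$, so the positive part of the supremum has infinite mean. If $v$ is unbounded on the set, the supremum is almost surely nonnegative, because $S_k(\ell_{g_j})=-k\log2$ for all large $j$.

**Example 6.2. Error probabilities tending to zero do not suffice.** Take $a_j=0$. Since $\int\sqrt{g_j}\le0.9$, the probability that $M_n$ contains some $g_j$ with $j\le n^3$ is at most $n^3(0.9)^n$. The probability that some $B_j$ with $j>n^3$ is visited twice is at most $1/n$.

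A single visit to $B_j$ gives likelihood $2^{-n}(1+1/b_j)$. For large $n$ this is at least one if $j\ge2^n$, and less than one if $j<2^{n/2}$. The tails of $\sum b_j$ beyond these two indices are both of order $1/(n\log n)$. Hence $P(M_n\ne\{f\})$ is of exact order $1/\log n$. The method is consistent in probability, but by Theorem 2 not almost surely.

**Example 6.3. The enlargement in Theorem 1 is needed.** Let the $X_i$ be standard normal. For large $n$ put $z_n^2=2\log\log n+2\log\log\log n$, and let $\mathcal G_n$ consist of the one function $x-z_n/\sqrt n$. Then $P(A_n)$ is of order $(\log n)^{-1}(\log\log n)^{-3/2}$, so $\sum P(A_n)/n<\infty$. But $\sum n^{-1}z_ne^{-z_n^2/2}=\infty$, and by Feller's test [7] this implies that $A_n$ occurs infinitely often almost surely. Thus $A_n^\lambda$ cannot be replaced by $A_n$ for general varying classes.

**Example 6.4. Exact maximizers alone need the block criterion.** Let $f=1$ on $[0,1]$, and let $\sigma$ be $1$ on the left half and $-1$ on the right half. For every finite set $T$, include three densities in the model. The first equals $2$ on $T$ and $2x$ off $T$. The other two equal $2(3/2)^{\pm\sigma(x)}$ on $T$ and $1$ off $T$.

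The greatest likelihood of the first kind is $2^n$. That of the other kinds is $2^n(3/2)^{|S_n(\sigma)|}$. A maximizer at positive $L^1$ distance from $f$ therefore exists exactly when $S_n(\sigma)=0$. This event has probability $O(n^{-1/2})$, so its series converges, yet it occurs infinitely often almost surely.
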